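\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Minimum Subpacketization of Linear Multi-Message PIR in the Banawan--Ulukus Capacity Regimes: Exact Values for Three or More Servers and a Two-Server Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user downloads $D$ of $K$ messages from $N$ replicated, non-colluding servers, and no server may learn which ones. Banawan and Ulukus found the capacity when $D$ divides $K$ and when $K<2D$. In the first regime their general scheme cuts each message into a number of subpackets that is exponential in $K$. Wang, Heidarzadeh, and Sprintson removed the dependence on $K$ when $D$ divides $N-1$.

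We determine the minimum subpacketization degree of capacity-achieving linear schemes in both regimes, for every $N\geq3$ and $K>D$. When $D\mid K$, it is $(N-1)/\gcd(N-1,D)$ over every field with at least three elements. Thus three servers never need more than two subpackets per message. When $D<K<2D$, it is $N$ over every field with at least $K$ elements.

We also show that two servers behave differently. For $N=2$, $D\geq3$, and $D\mid K$, every capacity-achieving linear scheme, over any finite field, needs at least $(\log_2(K/D)-2)/D$ subpackets. In this case no degree independent of $K$ suffices.
\end{abstract}

\section{Introduction}
\emph{Private Information Retrieval (PIR)}~\cite{CGKS} lets a user read from a replicated database without telling any server what is being read. For a single desired message, Sun and Jafar~\cite{SJ} found the capacity, that is, the largest possible download rate. Their scheme splits each of the $K$ messages into $N^K$ subpackets, where $N$ is the number of servers. This number was lowered to $N^{K-1}$ in~\cite{SJlen}, and then to $N-1$ by Tian, Sun, and Chen~\cite{TSC}, who let the answer length depend on the query.

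In \emph{Multi-message PIR (MPIR)}, the user wants $D$ messages at once. Banawan and Ulukus~\cite{BU} determined the capacity in two regimes, $K\leq2D$ and $D\mid K$. For $K\leq 2D$ they use $N^2$ subpackets (see also~\cite{ZX}). Their scheme for larger $K$ uses at least $N^{K-D+1}/D$ subpackets~\cite{H26}. Schemes of the latter type were optimized in~\cite{HWS,IH}. Issa and Heidarzadeh~\cite{IH} also gave a lower bound on the subpacketization of balanced schemes, whose answers all have one fixed length. At capacity with $D\mid K$, that bound is exponential in $K/D$.

Wang, Heidarzadeh, and Sprintson~\cite{WHS22,WHS25} showed that variable-length answers can avoid this growth. When $N=DL+1$ and $D\mid K$, they achieve capacity with $L$ subpackets. They set the goal of reaching or approaching capacity with a subpacketization degree that is independent of $K$ and at most linear in $N$. Their scheme takes one linear combination from each server, so it needs more servers than demand messages. To our knowledge, it was not known whether capacity can be reached with a degree independent of $K$ when $D\nmid N-1$. This includes the natural case of a few servers and many demand messages.

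In this work, we answer that question for linear schemes with $D\mid K$. For $N\geq3$ the answer is yes over every nonbinary field, and the smallest degree is $(N-1)/\gcd(N-1,D)$. For $N=2$ the answer is yes over these fields if $D\leq2$, and no over every field if $D\geq3$. We also find the smallest degree for $D<K<2D$, over fields with at least $K$ elements.

Our scheme keeps the cancellation pattern of~\cite{TSC,WHS25}: one server returns a combination of unwanted subpackets, and every other server returns the same combination plus wanted subpackets. When there are few servers, several such patterns must run together on the same subpackets. Independent copies can fail to be decodable, while copies on separate groups of messages leak information about the demand. We reduce the task of coordinating the copies to constructing a random partition whose $N$ parts all have a prescribed distribution. We construct this partition for every $N\geq3$ by a fixed-point argument. For $N=2$, we show that every capacity-achieving linear scheme with sufficiently many messages contains a similar partition, and we rule it out by reduction modulo a prime.

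\section{Problem Setup}
We use the model of~\cite{WHS25}. We write $[i]=\{1,\dots,i\}$, and $S^c$ for the complement of a set $S$. Throughout, $N\geq2$ and $1\leq D<K$.

Each of $N$ non-colluding servers stores $K$ independent, uniformly distributed messages $X_1,\dots,X_K$, which are vectors of equal length over $\F_q$. The user wants the \emph{demand messages} indexed by a uniformly random $D$-subset $W\subset[K]$. The others are \emph{interference messages}. The user draws one query for each server, independently of the messages. The \emph{privacy condition} requires that the distribution of each server's query be the same for all $W$. The \emph{recoverability condition} requires that $W$, the queries, and the answers determine the demand messages.

In a \emph{linear protocol with subpacketization degree $L$}, each message is cut into $L$ equal subpackets. Each answer is a list of $\F_q$-linear combinations of the $KL$ subpackets, whose number and coefficients are determined by the query. The coefficient vectors for server $n$ span a subspace $U_n\subseteq\F_q^{KL}$, which we call its \emph{query space}. For $S\subseteq[K]$, let $V_S$ be the coordinate subspace belonging to the messages in $S$, and let $\pi_S$ be the coordinate projection onto $V_S$. Recoverability means that
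\[
V_W\subseteq U_1+\dots+U_N
\]
with probability one. Privacy implies that the distribution of each $U_n$ does not depend on $W$.

A \emph{realization under $W$} is a tuple $(U_1,\dots,U_N)$ that has positive probability given $W$. A subspace is \emph{possible} if it occurs in some realization. By privacy, a possible subspace occurs in a realization under every $W$.

The \emph{rate} is the entropy of the demand messages divided by the sum over servers of the entropy of the answer given the query. For a linear protocol it equals
\[
\frac{DL}{\sum_{n=1}^N\E\dim U_n}.
\]
By~\cite{BU}, the capacity over all protocols, linear or not, is
\begin{equation}\label{eq:C}
C=\frac{1-1/N}{1-N^{-K/D}}\quad\text{if }D\mid K,
\qquad\quad
C=\Bigl(1+\frac{K-D}{DN}\Bigr)^{-1}\quad\text{if }K\leq2D.
\end{equation}
In these regimes, let $L^*$ be the least $L$ for which some linear protocol over $\F_q$ has rate $C$. Our goal is to determine $L^*$.

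\section{Main Results}

\begin{theorem}\label{thm:1}
Let $q\geq3$ and $N\geq3$. If $N-1$ divides $DL$, then for every $K>D$ there is a linear MPIR protocol with subpacketization degree $L$ and rate
\begin{equation}\label{eq:R}
R=\frac{1-1/N}{1-N^{-K/D}}.
\end{equation}
If $D\mid K$, then $R=C$ and
\begin{equation}\label{eq:Lstar}
L^*=\frac{N-1}{\gcd(N-1,D)}.
\end{equation}
For $q\geq3$, $N=2$, and $D\leq2$, the rate $R$ is achievable with $L=1$.
\end{theorem}

The main step is the construction of the random partition in Proposition~\ref{prop:part}. The lower bound in~\eqref{eq:Lstar} holds over every finite field. For two servers, the right side of~\eqref{eq:Lstar} equals $1$, but the true value can be arbitrarily large.

\begin{theorem}\label{thm:2}
Let $N=2$, $D\geq3$, and $D\mid K$. Over every finite field,
\begin{equation}\label{eq:two}
L^*\geq\frac{\log_2(K/D)-2}{D}.
\end{equation}
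\end{theorem}

The proof makes no assumption on the symmetry of the protocol, the form of its queries, or the lengths of its answers. The last theorem covers the other regime of~\eqref{eq:C}.

\begin{theorem}\label{thm:3}
Let $D<K<2D$, $N\geq2$, and $q\geq K$. Then $L^*=N$, except that $L^*=1$ when $(K,D,N)=(3,2,2)$.
\end{theorem}

Here the scheme is a simple modification of the one in~\cite{BU}. The new content is the lower bound, which again holds over every finite field.

\begin{remark}
Let $D\mid K$ and $N,q\geq3$. By Theorem~\ref{thm:1}, scalar-linear protocols ($L=1$) achieve capacity if and only if $N-1$ divides $D$. The case $N-1=D$ is due to~\cite{WHS22}. When $D\mid N-1$, the theorem shows that the degree $(N-1)/D$ used in~\cite{WHS25} cannot be lowered.
\end{remark}

\begin{remark}
Two cases are not settled here. For $N=2$, $D\geq3$, and $D\mid K$, we do not determine how fast $L^*$ grows between~\eqref{eq:two} and the exponential degree of~\cite{BU}. For $D\nmid K$ and $K>2D$, the rate~\eqref{eq:R} is achievable under the hypotheses of Theorem~\ref{thm:1}, but we do not claim that it is optimal. The schemes of~\cite{WHS25,HWS} can have slightly higher rates there.
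\end{remark}

\section{Proof of Theorem~\ref{thm:1}}
Assume that $N-1$ divides $DL$, and set
\[
M=N-1,\qquad B=DL,\qquad a=B/M,\qquad p=1-N^{-1/B}.
\]
Note that $ap\leq(\ln N)/M<1$.

\subsection{Proposed Scheme}
A \emph{standard column} is a random vector in $\F_q^a$ that is zero with probability $1-ap$, and otherwise is uniform among the vectors with exactly one nonzero entry. A \emph{standard matrix} has independent standard columns. Every server will receive a standard $a\times KL$ matrix.

In a standard $a\times B$ matrix, each row is zero with probability $(1-p)^B=1/N$. Let $w_z$ be the probability that the set of zero rows equals a given $z$-subset of $[a]$. Each $w_z$ is positive. By inclusion--exclusion,
\begin{equation}\label{eq:w}
w_z=p^B\,(\Delta^{a-z}f)(x),\qquad f(u)=u^B,\quad x=\frac1p-a,
\end{equation}
where $(\Delta f)(u)=f(u+1)-f(u)$.

\begin{proposition}\label{prop:part}
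If $N\geq3$, or if $N=2$ and $a\leq2$, there is a random ordered partition $(Z_1,\dots,Z_N)$ of $[a]$, with empty parts allowed, such that
\[
\Pb(Z_n=Z)=w_{|Z|}\qquad\text{for all }n\in[N]\text{ and }Z\subseteq[a].
\]
\end{proposition}

The distribution of this partition depends only on $a$ and $N$. The scheme has three steps.

\textbf{Step 1.} The user draws $(Z_1,\dots,Z_N)$. For each $n$, the user draws a standard $a\times B$ matrix conditioned on having $Z_n$ as its set of zero rows, and records only the Hamming weight of each row. The user then builds $a\times B$ matrices $G_1,\dots,G_N$ with these row weights and at most one nonzero entry per column, as follows.

There are $Na-a=B$ pairs $(n,i)$ with $i\notin Z_n$. Number them $1,\dots,B$. If $(n,i)$ has number $j$, reserve position $(i,j)$ of $G_n$ as a \emph{pivot}. In each $G_n$, complete the row weights by putting ones in distinct columns that contain no pivot of $G_n$. There is room, because the row weights of $G_n$ sum to at most $B$.

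Stack the $B$ numbered rows into a square matrix, whose diagonal consists of the pivots. Choose nonzero pivot values, in order, so that every leading principal minor is nonzero. At each stage the minor condition excludes one field element, so a choice exists because $q\geq3$. The stacked matrix is then invertible.

\textbf{Step 2.} The user independently draws a uniform $B\times B$ monomial matrix $P$ (a permutation matrix times an invertible diagonal matrix) and a standard $a\times(K-D)L$ matrix $H$. The query $Q_n$ is the $a\times KL$ matrix with $G_nP$ in the columns of the demand subpackets and $H$ in the remaining columns. Server $n$ returns the linear combinations given by the nonzero rows of $Q_n$.

\textbf{Step 3.} For each $i\in[a]$, exactly one server has $i\in Z_n$. The user subtracts that server's $i$th combination from the $i$th combination of every other server, treating an omitted combination as zero. The user then solves the resulting $B$ equations.

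\subsection{Proof of Validity of the Partition}
We prove Proposition~\ref{prop:part}. Suppose first that $a\leq3$. We draw the sizes of the nonempty parts as below, and then take a uniform ordered partition with those sizes.
\begin{itemize}
\item For $a=1$, there is one nonempty part.
\item For $a=2$, the sizes $(2)$ and $(1,1)$ have probabilities $Nw_2$ and $Nw_1$.
\item For $a=3$, the sizes $(3)$, $(2,1)$, and $(1,1,1)$ have probabilities $Nw_3$, $3Nw_2$, and $N(w_1-w_2)$.
\end{itemize}
These probabilities sum to one, since a given row is zero with probability $1/N$. They give $\Pb(|Z_n|=z)=\binom az w_z$, as required. They are nonnegative, because for $a=3$ and $N\geq3$,
\[
w_1-w_2=(1-p)^B-3(1-2p)^B+2(1-3p)^B\geq\frac1N-\frac3{N^2}\geq0.
\]

From now on, $a\geq4$ and $N\geq3$. Define
\[
\varepsilon_z=\frac{w_z^2}{w_{z-1}w_{z+1}}-1,\qquad1\leq z\leq a-1.
\]
The proposition follows from the next two lemmas.

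\begin{lemma}\label{lem:mix}
The partition exists if there are $\alpha,\beta\geq0$ such that
\begin{equation}\label{eq:pinch}
\frac{\alpha}{M}+\frac{\beta(a-2)}{M^2}\leq\varepsilon_z\leq\alpha+\beta(z-1)
\qquad\text{for }1\leq z\leq a-1.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:est}
For all $a\geq4$ and $N\geq3$, there are $\alpha,\beta\geq0$ satisfying~\eqref{eq:pinch}.
\end{lemma}

Coupling $N$ identically distributed variables so that their sum is constant is known as \emph{complete mixability}. The criteria in~\cite{WW,Pebody} concern monotone distributions, and our part sizes are in general not of that kind. We look for a coupling of product form, as in matrix scaling~\cite{Sinkhorn}. We use Walkup's theorem~\cite{Walkup}: if $(y_z)_{z\geq0}$ and $(y'_z)_{z\geq0}$ are nonnegative log-concave sequences without internal zeros, then so is $s\mapsto\sum_z\binom szy_zy'_{s-z}$.

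\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\mathcal Y$ be the set of positive sequences $y_0,\dots,y_a$ with $y_0=y_1=1$ and
\[
1\leq\frac{y_z^2}{y_{z-1}y_{z+1}}\leq1+\varepsilon_z\qquad(1\leq z\leq a-1).
\]
These ratios identify $\mathcal Y$ with a nonempty compact box.

Fix $y\in\mathcal Y$. For $0\leq s\leq a$, give each coloring of $[s]$ by $M$ colors the weight $\prod_ny_{c_n}$, where $c_n$ is the size of color class $n$. Let $Y_s$ be the total weight, and let $\E_s$ denote expectation under the normalized weights. The sequence $Y$ is the $M$-fold binomial convolution of $y$ (extended by zeros), so it is log-concave. We will show that
\begin{equation}\label{eq:Ycurv}
1\leq\frac{Y_s^2}{Y_{s-1}Y_{s+1}}\leq1+\frac\alpha M+\frac{\beta(s-1)}{M^2}
\qquad(1\leq s\leq a-1).
\end{equation}

First, we claim that in a random coloring of $[s+1]$, any $j$ given points share a color with probability at most $M^{1-j}$. We use the standard comparison for relatively log-concave distributions~\cite{Whitt}. Let $\mu$ be the distribution of $c_1$, and let $\mu_0$ be the binomial distribution with parameters $s+1$ and $1/M$. They have the same mean. By Walkup's theorem for the other $M-1$ colors, $\mu/\mu_0$ is log-concave. Hence $\mu\geq\mu_0$ on an interval and $\mu<\mu_0$ outside it. For a convex sequence $\psi$, there is an affine $\psi_0$ with $\psi\leq\psi_0$ on this interval and $\psi\geq\psi_0$ outside it. Therefore
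\[
\sum_z(\mu-\mu_0)(z)\,\psi(z)=\sum_z(\mu-\mu_0)(z)\,(\psi-\psi_0)(z)\leq0.
\]
The probability in question is $M\,\E_{s+1}\binom{c_1}{j}/\binom{s+1}{j}$, so the choice $\psi(z)=\binom zj$ proves the claim.

Next, put $\rho_z=y_{z+1}/y_z$. Extending a coloring of $[s-1]$ by one or two points gives
\[
\frac{Y_s}{Y_{s-1}}=\E_{s-1}\sum_n\rho_{c_n},
\qquad
\frac{Y_{s+1}}{Y_{s-1}}=\E_{s-1}\Bigl[\sum_{n\neq n'}\rho_{c_n}\rho_{c_{n'}}+\sum_n\rho_{c_n}\rho_{c_n+1}\Bigr].
\]
We have $\rho_z\leq(1+\alpha+\beta z)\rho_{z+1}$ by~\eqref{eq:pinch}. The Cauchy--Schwarz inequality then yields
\[
\frac{Y_s^2}{Y_{s-1}}
\leq Y_{s-1}\,\E_{s-1}\Bigl(\sum_n\rho_{c_n}\Bigr)^2
\leq Y_{s+1}+Y_{s-1}\,\E_{s-1}\sum_n\rho_{c_n}\rho_{c_n+1}(\alpha+\beta c_n).
\]
In the last term, the coefficient of $\alpha$ is the weight of the colorings of $[s+1]$ in which $s$ and $s+1$ share a color. The coefficient of $\beta$ is the sum over $i\in[s-1]$ of the weight of those in which $i$, $s$, and $s+1$ share a color. By the claim, these are at most $Y_{s+1}/M$ and $(s-1)Y_{s+1}/M^2$. This proves~\eqref{eq:Ycurv}.

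Now define $y'_z=c\,\theta^zw_z/Y_{a-z}$, with $c,\theta>0$ chosen so that $y'_0=y'_1=1$. By~\eqref{eq:pinch} and~\eqref{eq:Ycurv}, $y'\in\mathcal Y$. The map $y\mapsto y'$ is continuous, so Brouwer's theorem gives $y\in\mathcal Y$ with
\[
y_zY_{a-z}=c\,\theta^zw_z\qquad(0\leq z\leq a).
\]
Draw $(Z_1,\dots,Z_N)$ with probability proportional to $\prod_{n=1}^Ny_{|Z_n|}$. Then $\Pb(Z_n=Z)$ is proportional to $\theta^{|Z|}w_{|Z|}$. The mean of $|Z|$ under such a distribution is strictly increasing in $\theta$, and it equals $a/N$ at $\theta=1$. By symmetry $\E|Z_n|=a/N$, so $\theta=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $\gamma=(\ln N)/M$ and $\xi=1/\gamma-1$. For $N=3$ we have $0.8204<\xi<0.8205$. For $N\geq4$ we have
\[
\gamma\leq0.4621,\qquad\xi\geq1.164,\qquad M\gamma^2\leq0.648.
\]
For $v>0$, the quantity $(1-e^{-v})^{-1}-1/v-1/2$ lies in $[0,v/12]$. Taking $v=\gamma/a$ gives
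\begin{equation}\label{eq:x}
\xi a+0.5\leq x\leq\xi a+0.52.
\end{equation}

\emph{A formula for $\varepsilon_z$.} Fix $z$, and set
\[
k=a-1-z,\qquad d=B-k,\qquad t=t_z=x+1+k/2,\qquad g(u)=(\Delta^kf)(u-k/2).
\]
Then $0\leq k\leq a-2$ and $t\geq4.78$. By~\eqref{eq:w},
\begin{equation}\label{eq:epsg}
\varepsilon_z=\frac{g(t)^2-g(t-1)g(t+1)}{g(t-1)\,\bigl(g(t+1)-2g(t)+g(t-1)\bigr)}.
\end{equation}

If a nonconstant polynomial $F$ has all its roots on the imaginary axis, then $|F(u+\frac12)|\neq|F(u-\frac12)|$ off that axis. Applying this $k$ times shows that $g$ has roots $\mathrm i\tau_1,\dots,\mathrm i\tau_d$ with each $\tau_j$ real. Also, $g(u)$ is a positive multiple of $\E(u+\zeta)^d$, where $\zeta$ is a sum of $k$ independent uniform variables on $[-\frac12,\frac12]$. Comparing the coefficients of $u^{d-1}$ and $u^{d-2}$ shows that the average of the $\tau_j^2$ is $T=(d-1)k/12$. For $u\geq t-1$ and $s=k/a$, it follows that
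\[
\frac T{u^2}\leq\frac{s(M-s)}{12(\xi+s/2)^2}\leq\sigma,
\qquad\text{where }\sigma=\begin{cases}0.056,&N=3,\\0.092,&N\geq4.\end{cases}
\]
Indeed, for $N=3$ the maximum of the middle term is $1/(12\xi(\xi+1))$. For $N\geq4$ it is at most $M/(12(\xi+\frac12)^2)=M\gamma^2/(12(1-\gamma/2)^2)$.

Let $h(u)=g'(u)/g(u)=\sum_ju/(u^2+\tau_j^2)$ and $\kappa=(1-\sigma)/(1+\sigma)$. For $u\geq t-1$,
\begin{equation}\label{eq:h}
\frac d{(1+\sigma)u}\leq h(u)\leq\frac du,
\qquad\quad
\kappa\leq-\frac{uh'(u)}{h(u)}\leq1.
\end{equation}
The upper bounds are immediate, and the first lower bound is Jensen's inequality. For the second, note that $-uh'/h$ is the average of $(u^2-\tau_j^2)/(u^2+\tau_j^2)$ with weights $1/(u^2+\tau_j^2)$. Both quantities decrease in $\tau_j^2$, so this is at least the unweighted average. By Jensen's inequality, the latter is at least $(u^2-T)/(u^2+T)\geq\kappa$.

Set
\[
\lambda_1=\int_{t-1}^th,\qquad\lambda_2=\int_t^{t+1}h,\qquad
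\lambda=\frac{\lambda_1+\lambda_2}2,\qquad\delta=\lambda_1-\lambda_2>0,\qquad b=e^{-\lambda}.
\]
Dividing the numerator and denominator of~\eqref{eq:epsg} by $g(t)\sqrt{g(t-1)g(t+1)}$ gives
\begin{equation}\label{eq:hyp}
\frac1{\varepsilon_z}=\frac{(1+b^2)e^{-\delta/2}-2b}{2\sinh(\delta/2)}
=\frac{(1-b)^2}2\coth\frac\delta2+b\tanh\frac\delta4-\frac{1+b^2}2.
\end{equation}

\emph{Bounds on $\lambda$ and $\delta$.} From~\eqref{eq:x} and~\eqref{eq:h},
\begin{equation}\label{eq:lam}
\frac d{(1+\sigma)t}\leq\lambda\leq\frac M\xi,\qquad\quad\delta\leq\frac B{x^2}\leq0.57.
\end{equation}
For the last inequality, use $B/x^2\leq2a/(0.82a+0.5)^2$ if $N=3$, and $B/x^2\leq M\gamma^2/(4(1-\gamma)^2)$ if $N\geq4$. We also have
\begin{equation}\label{eq:ratio}
\kappa/t\leq\delta/\lambda\leq1.01/t.
\end{equation}
To see this, note that $\delta/\lambda$ is an increasing function of $\lambda_1/\lambda_2$. By~\eqref{eq:h}, $(t/u)^\kappa\leq h(u)/h(t)\leq t/u$ on $[t-1,t]$, and the reverse inequalities hold on $[t,t+1]$. So $\delta/\lambda$ lies between the values it would take for $h(u)=u^{-\kappa}$ and for $h(u)=u^{-1}$. The second value is $-\ln(1-t^{-2})/\artanh(1/t)$, which is at most $(1+0.2t^{-2})/t\leq1.01/t$ by the power series and $t\geq4.78$. The first value is twice the average over $s\in[0,1]$ of
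\[
\tanh\bigl(\kappa\artanh(s/t)\bigr)\geq\kappa s/t,
\]
taken with the increasing weight $(t-s)^{-\kappa}+(t+s)^{-\kappa}$. It is therefore at least $\kappa/t$.

Let $\phi(\lambda)=(1-e^{-\lambda})^2/\lambda$. This function first increases and then decreases, and its maximum is below $0.4073$. In~\eqref{eq:hyp} we use $1/\delta\leq\frac12\coth\frac\delta2\leq1/\delta+\delta/12$ and $0\leq\tanh\frac\delta4\leq\delta/4$. Since $\delta\leq0.57$, we have $\delta(1+b+b^2)/12-b^2/2\leq0.05$. With~\eqref{eq:ratio}, this gives
\begin{equation}\label{eq:main}
0.99\,t\,\phi(\lambda)-\frac{1+e^{-2\lambda}}2\;\leq\;\frac1{\varepsilon_z}\;\leq\;\frac{0.4073\,t}\kappa-0.45.
\end{equation}

\emph{The case $N=3$.} The value $t_z$ decreases affinely in $z$, from $t_1\in[1.32a+0.5,\,1.321a+0.52]$ to $t_{a-1}\geq0.82a+1.5$. As $d\geq a+2$, \eqref{eq:lam} gives $0.716\leq\lambda\leq2.438$, and hence $\phi(\lambda)\geq0.3416$. Also $1/\kappa\leq1.119$. So~\eqref{eq:main} implies
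\[
\ell_z:=0.338\,t_z-0.62\;\leq\;\frac1{\varepsilon_z}\;\leq\;0.603a-0.21.
\]
Here $\ell_1\geq0.446a-0.46$ and $\ell_{a-1}\geq0.277a-0.12>0$. Define $\alpha,\beta\geq0$ by $\alpha=1/\ell_1$ and $\alpha+\beta(a-2)=1/\ell_{a-1}$. The upper bound in~\eqref{eq:pinch} holds because $1/\ell_z$ is convex in $z$. The left side of~\eqref{eq:pinch} equals $\frac14(1/\ell_1+1/\ell_{a-1})$, so the lower bound follows from
\[
\frac{0.603a-0.21}{0.446a-0.46}+\frac{0.603a-0.21}{0.277a-0.12}\leq4.
\]
This holds because both fractions decrease in $a$, and their sum at $a=4$ is less than $3.9$.

\emph{The case $N\geq4$.} Here $M-1\geq\xi+\frac12$, so $d\geq t$. Then~\eqref{eq:lam} gives $0.9\leq\lambda\leq1.86\ln N$. Evaluating $\phi$ at these endpoints gives $\phi(\lambda)\geq0.459/\ln N$. Put $A=0.454(x+1)/\ln N$. By~\eqref{eq:x} and $a\geq4$,
\[
A\geq0.454\Bigl(\frac4{M\gamma^2}-\frac{2.5}{\ln N}\Bigr)\geq1.9.
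\]
Also $x+1\leq t\leq1.43(x+1)$ and $1/\kappa\leq1.203$. So~\eqref{eq:main} implies
\[
A-0.6\leq\frac1{\varepsilon_z}\leq1.55\,\gamma MA-0.45\leq M(A-0.6).
\]
For $N=4$, the last step follows from $2.15A-0.45\leq3A-1.8$. For $N\geq5$, it follows from $\gamma\leq0.403$ and $0.625A\leq A-0.6$. Thus~\eqref{eq:pinch} holds with $\alpha=1/(A-0.6)$ and $\beta=0$.
\end{proof}

\subsection{Proofs of Recoverability and Privacy}
If $i\in Z_n$, then row $i$ of $Q_n$ vanishes on the demand subpackets. All servers share $H$, so the subtractions in Step 3 remove all interference. The remaining coefficient matrix is the stacked matrix of Step 1 times $P$. It is invertible, which proves recoverability.

For privacy, consider the $a\times B$ matrices with given row weights and at most one nonzero entry per column. Monomial matrices act transitively on this set by right multiplication. Hence $G_nP$ is uniform on it, given its row weights, and the same is true of a standard matrix. By Proposition~\ref{prop:part} and Step 1, the row weights of $G_n$ are distributed as those of a standard matrix. So $G_nP$ is standard. It is independent of $H$, and thus $Q_n$ is a standard $a\times KL$ matrix for every $W$.

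\subsection{Proof of Achievable Rate}
Each row of $Q_n$ is zero with probability $(1-p)^{KL}=N^{-K/D}$. The nonzero rows have disjoint supports, so they are linearly independent. The rate is therefore
\[
\frac{a(N-1)}{Na\,(1-N^{-K/D})}=R.
\]
This also covers $N=2$, $D\leq2$, $L=1$, where $a=D\leq2$.

\subsection{Proof of Optimality of $L$}
We first record the equality conditions in the converse argument of~\cite{BU}, specialized to linear protocols. They are used for all three theorems and hold over every finite field. Let
\[
\Phi(S)=\sum_{n=1}^N\E\dim\pi_SU_n,
\]
which does not depend on $W$, by privacy.

\begin{lemma}\label{lem:eq}
Consider a linear protocol of rate $C$, with $D\mid K$ or $K<2D$. Let $S=W^c$, or, if $D\mid K$, let $S$ be any subset of $W^c$ of size divisible by $D$. In every realization under $W$, the spaces $\pi_SU_1,\dots,\pi_SU_N$ coincide, and
\begin{equation}\label{eq:tight}
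\sum_n\dim\pi_{W\cup S}U_n=DL+\dim\pi_SU_1.
\end{equation}
If $K<2D$, then also $\Phi(W^c)=(K-D)L$.
\end{lemma}

\begin{proof}
Let $U=\sum_nU_n$ and $S\subseteq W^c$. Since $V_W\subseteq U$,
\begin{equation}\label{eq:step}
\sum_n\dim\pi_{W\cup S}U_n\geq\dim\pi_{W\cup S}U=DL+\dim\pi_SU\geq DL+\frac1N\sum_n\dim\pi_SU_n.
\end{equation}
Thus $\Phi(W\cup S)\geq DL+\Phi(S)/N$. Also $\Phi(S)\geq|S|L$ whenever $|S|\leq D$, as one sees by taking a demand that contains $S$.

If $D\mid K$, apply the first inequality along a chain from $\emptyset$ to $[K]$ that grows by $D$ messages at a time. If $K<2D$, apply it once with $S=W^c$ and then use the second. In both cases we get $\Phi([K])\geq DL/C$. At rate $C$, every step is therefore tight, and~\eqref{eq:step} is an equality in every realization. Each pair $(W,S)$ in the statement occurs in such a derivation.
\end{proof}

Write $r=\dim\pi_{W^c}U_1$. Since $\dim U_n\geq r$ for all $n$, Lemma~\ref{lem:eq} gives
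\begin{equation}\label{eq:r}
\sum_n\dim U_n=DL+r,\qquad\quad(N-1)\,r\leq DL.
\end{equation}

Now let $D\mid K$, and suppose that a protocol with $L<N-1$ has rate $C$. Let $U$ be a possible subspace of the largest dimension $d$, and let $e=\min\{d,K-D\}$. There are $e$ coordinates onto which $U$ projects surjectively. They belong to at most $K-D$ messages, so some $W$ avoids them. In a realization under this $W$ that contains $U$,
\[
e\leq r\leq\frac{DL}{N-1}<D\leq K-D.
\]
Hence $e=d=r$. By~\eqref{eq:r}, $DL+d\leq Nd$ and $(N-1)d\leq DL$, so $DL=(N-1)d$. Thus $L$ is a multiple of $(N-1)/\gcd(N-1,D)$. This proves~\eqref{eq:Lstar} and completes the proof of Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}
Let $N=2$, $D\geq3$, $D\mid K$, and $a=DL$. Suppose that a linear protocol of degree $L$ has rate $C$ and that
\begin{equation}\label{eq:Kbig}
K>4D\,2^a.
\end{equation}
We derive a contradiction, which proves~\eqref{eq:two}.

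\subsection{Pairing the Two Queries}
Take a realization $(U_1,U_2)$ under $W$. Choose a basis of the common projection onto $V_{W^c}$, which has $r$ elements. By~\eqref{eq:r}, the dimensions of $U_1\cap V_W$ and $U_2\cap V_W$ sum to $a-r$. Form two $a\times KL$ matrices, each from three blocks of rows:
\[
G=\begin{bmatrix}\text{lifts of the basis to }U_1\\ \text{a basis of }U_1\cap V_W\\0\end{bmatrix},
\qquad
G'=\begin{bmatrix}\text{lifts of the basis to }U_2\\0\\ \text{a basis of }U_2\cap V_W\end{bmatrix}.
\]
Their row spaces are $U_1$ and $U_2$, and they agree in the columns outside $W$. The rows of $G-G'$ span $(U_1+U_2)\cap V_W=V_W$, so $G-G'$ has rank $a$.

Multiply both matrices on the left by the same uniformly random invertible matrix. Each is now uniform among the $a\times KL$ matrices with its row space, so its distribution does not depend on $W$. Finally, swap them with probability $1/2$. We obtain one distribution $\mu$ on matrices and, for each $W$, a coupling $(G,G')$ of $\mu$ with itself. We call $G'$ a \emph{$W$-partner} of $G$ if the pair has positive probability. Every matrix in the support of $\mu$ has a $W$-partner for every $W$.

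Let $Y_S(G)\subseteq\F_q^a$ be the span of the columns of $G$ that belong to messages in $S$. Its dimension is that of the projection of the row space onto $V_S$. For $W$-partners, put $P=Y_W(G)$ and $P'=Y_W(G')$. These span $\F_q^a$, since $G-G'$ has rank $a$. Their dimensions sum to $a$, by~\eqref{eq:tight} with $S=\emptyset$. Hence
\[
\F_q^a=P\oplus P'.
\]
Let $S$ be a $D$-subset of $W^c$, and let $Y=Y_S(G)=Y_S(G')$. By~\eqref{eq:tight},
\[
\dim(Y+P)+\dim(Y+P')=a+\dim Y.
\]
Equivalently, $Y=(Y\cap P)\oplus(Y\cap P')$. Thus
\begin{equation}\label{eq:inv}
\text{the projection onto $P$ along $P'$ maps $Y_S(G)$ into itself.}
\end{equation}

\subsection{Reduction from Subspaces to Sets}
We fix the columns of some messages, in two phases. Call a matrix \emph{consistent} if it lies in the support of $\mu$ and agrees with all columns fixed so far.

In the first phase we fix disjoint $D$-sets $S_1,S_2,\dots$ of messages. Let $\mathcal A$ be the algebra of linear maps of $\F_q^a$ that map each $Y_{S_i}$ fixed so far into itself. Suppose that $Y_S(G)$ is not $\mathcal A$-invariant for some consistent $G$ and some $D$-set $S$ of unfixed messages. Then fix the columns of $G$ on $S$, which lowers $\dim\mathcal A$. This process stops after fewer than $a^2$ steps. Let $I$ be the set of messages fixed by then.

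Now let $G$ be consistent, let $W\subseteq I^c$, and let $G'$ be a $W$-partner of $G$. Then $G'$ is consistent too, so both $P$ and $P'$ are $\mathcal A$-invariant. The projection onto $P$ along $P'$ therefore commutes with every element of $\mathcal A$. It also belongs to $\mathcal A$, by~\eqref{eq:inv}. So the projections arising from all such triples $(G,W,G')$ commute with each other. Let
\[
\F_q^a=E_1\oplus\dots\oplus E_m,\qquad m\leq a,
\]
be the decomposition into their nonzero joint eigenspaces, and write $E_\Gamma=\bigoplus_{i\in\Gamma}E_i$. For each such triple there is a set $\Gamma\subseteq[m]$ with $P=E_\Gamma$ and $P'=E_{\Gamma^c}$.

The \emph{label} of a message $k\notin I$ in $G$ is the smallest set $T_k(G)\subseteq[m]$ with $Y_{\{k\}}(G)\subseteq E_{T_k(G)}$. For every triple as above, we have shown that
\begin{equation}\label{eq:label}
Y_W(G)=E_\Gamma\ \text{ with }\ \Gamma=\bigcup_{k\in W}T_k(G),
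\qquad\text{and}\qquad
\bigcup_{k\in W}T_k(G')=\Gamma^c.
\end{equation}

In the second phase the spaces $E_i$ stay as they are. Suppose that some consistent matrix gives an unfixed message a label that occurs fewer than $D$ times among the messages fixed in this phase. Then fix that message's columns as in this matrix. This process stops after at most $D2^a$ steps. Let $\Lambda$ be the set of labels that now occur $D$ times among the messages fixed in this phase. In every consistent matrix, all unfixed messages have labels in $\Lambda$. By~\eqref{eq:Kbig} and $a^2\leq2\cdot2^a$, the number $K'$ of unfixed messages satisfies
\begin{equation}\label{eq:Kprime}
K'\geq K-Da^2-D2^a>D2^a\geq D|\Lambda|.
\end{equation}

We claim that
\begin{equation}\label{eq:small}
\dim E_{T\setminus T'}\leq L\qquad\text{for all }T,T'\in\Lambda.
\end{equation}
For $T\neq T'$, let $W$ consist of one second-phase message with label $T$ and $D-1$ with label $T'$. By~\eqref{eq:label}, their columns span $E_{T\cup T'}$. All but at most $L$ of these columns lie in $E_{T'}$, which proves the claim.

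\subsection{Reduction Modulo a Prime}
Introduce a variable $u_T$ for each $T\in\Lambda$. For $\Gamma\subseteq[m]$, define the integer polynomial
\[
F_\Gamma=\sum_{\substack{(T_1,\dots,T_D)\in\Lambda^D\\T_1\cup\dots\cup T_D=\Gamma}}u_{T_1}\cdots u_{T_D}.
\]
Draw $G$ from $\mu$ conditioned on being consistent, and list the labels of the $K'$ unfixed messages in a uniformly random order. Let $\mathcal L(u_{T_1}\cdots u_{T_{K'}})$ be the probability that this list is $(T_1,\dots,T_{K'})$. This defines a nonzero linear functional on the real homogeneous polynomials of degree $K'$.

Let $W$ be any $D$-set of unfixed messages. The coupling for $W$ has both marginals equal to $\mu$ and preserves all columns outside $W$. By~\eqref{eq:label}, on consistent matrices it complements the union of the labels in $W$. Consequently,
\begin{equation}\label{eq:ann}
\mathcal L\bigl((F_\Gamma-F_{\Gamma^c})\,J\bigr)=0
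\qquad\text{for all $\Gamma$ and all monomials $J$ of degree $K'-D$.}
\end{equation}

Since $D\geq3$, there is a prime power $\ell^e\geq3$ that divides $D$. Put $j=D/\ell^e$, so that $2j<D$. We show that the polynomials in~\eqref{eq:ann}, reduced modulo $\ell$, span all homogeneous polynomials of degree $K'$ over $\F_\ell$. The rank of an integer matrix over $\mathbb R$ is at least its rank over $\F_\ell$. So these polynomials then span over $\mathbb R$ as well, which contradicts $\mathcal L\neq0$.

Work over $\F_\ell$, and adjoin formal symbols $\langle\Gamma\rangle$ that multiply by $\langle\Gamma\rangle\langle\Gamma'\rangle=\langle\Gamma\cup\Gamma'\rangle$. The resulting ring is commutative of characteristic $\ell$, and each symbol is idempotent. The Frobenius identity gives
\[
\sum_\Gamma F_\Gamma\langle\Gamma\rangle
=\Bigl(\sum_{T\in\Lambda}u_T\langle T\rangle\Bigr)^{D}
=\Bigl(\sum_{T\in\Lambda}u_T^{\ell^e}\langle T\rangle\Bigr)^{j}.
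\]
So $F_\Gamma$ vanishes modulo $\ell$ unless $\Gamma$ is a union of $j$ members of $\Lambda$.

The sets $\Gamma$ and $\Gamma^c$ cannot both be such unions. If they were, applying~\eqref{eq:small} with a label $T'\subseteq\Gamma^c$ would give $\dim E_\Gamma\leq jL$. Likewise $\dim E_{\Gamma^c}\leq jL$, and then $DL=a\leq2jL<DL$.

Hence, for every $\Gamma$, at least one of $F_\Gamma$ and $F_{\Gamma^c}$ vanishes modulo $\ell$. The ideal generated over $\F_\ell$ by the differences $F_\Gamma-F_{\Gamma^c}$ therefore contains every $F_\Gamma$. In particular, for each $T\in\Lambda$ it contains
\[
\sum_{\Gamma\subseteq T}F_\Gamma=v_T^D,\qquad\text{where }v_T=\sum_{T'\in\Lambda,\;T'\subseteq T}u_{T'}.
\]
The change of variables from $(u_T)$ to $(v_T)$ is unitriangular, and so it is invertible. By~\eqref{eq:Kprime}, every monomial of degree $K'$ in the $v_T$ is divisible by some $v_T^D$. Thus the ideal contains all homogeneous polynomials of degree $K'$. This is the required spanning property, and Theorem~\ref{thm:2} follows.

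\section{Proof of Theorem~\ref{thm:3}}
Let $E=K-D$, so that $1\leq E<D$.

\subsection{Proof of Achievability}
We take the scheme of~\cite{BU} and omit its repetition across servers, as was done for one message in~\cite{SJlen}. Fix a $D\times K$ Vandermonde matrix $G$ with distinct evaluation points in $\F_q$. Cut each message into $N$ subpackets $X_{k,1},\dots,X_{k,N}$, in a secret uniform order that is independent across messages.

Server $1$ returns $X_{1,1},\dots,X_{K,1}$. Server $n\geq2$ returns $G$ times the vector whose $k$th entry is $X_{k,n}$ for $k\in W$ and $X_{k,1}$ for $k\notin W$. Each server sees one independent uniform subpacket index per message, so privacy holds. The user cancels the interference with the answer of server $1$ and inverts the submatrix of $G$ indexed by $W$. The download is $K+(N-1)D$ subpackets, which gives rate $C$.

For $(K,D,N)=(3,2,2)$ and $L=1$, the user tosses a fair coin. On heads, the two requests are the two demand messages. On tails, they are the interference message and $G\,[X_1,X_2,X_3]^{\mathsf T}$. The requests go to the servers in random order. Each server sees each of the four possible requests with probability $1/4$. The expected download is $5/2$, which gives rate $4/5=C$.

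\subsection{Proof of Optimality}
Consider a linear protocol of rate $C$. The function $\Phi$ is submodular, so its average $\bar\Phi(s)$ over all $s$-subsets is concave in $s$. On $0\leq s\leq D$, the concave sequence $\bar\Phi(s)-sL$ is nonnegative. By Lemma~\ref{lem:eq} it vanishes at the interior point $s=E$, so it vanishes throughout. As $\Phi(S)\geq|S|L$ for $|S|\leq D$, we get $\Phi(S)=|S|L$ for all such $S$.

For a subspace $U$, define
\[
b_k(U)=\dim\pi_{\{k\}}U,\qquad b_S(U)=\sum_{k\in S}b_k(U),\qquad\eta(U)=b_{[K]}(U)-\dim U\geq0.
\]
The \emph{support} of $U$ is $\{k:b_k(U)>0\}$. We always have $\dim\pi_SU\leq b_S(U)$. Comparing expectations shows that equality holds for every possible $U$ when $|S|\leq D$. Taking $S=T^c$, we find that every possible $U$ satisfies
\begin{equation}\label{eq:eta}
\eta(U)\leq b_T(U)\qquad\text{for all $E$-subsets }T.
\end{equation}
Moreover, in every realization under $W$,
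\begin{equation}\label{eq:sum}
\sum_nb_k(U_n)=L\quad(k\in W),\qquad b_{W^c}(U_n)=r\quad(n\in[N]),\qquad\sum_n\eta(U_n)=(N-1)r.
\end{equation}
The first identity holds because its left side is at least $L$ and has mean $L$. The second holds because $|W^c|\leq D$. The third follows from the first two and~\eqref{eq:r}. For any $E$-subset $T\subset W$, it follows that
\begin{equation}\label{eq:chain}
(N-1)r=\sum_n\eta(U_n)\leq\sum_nb_T(U_n)=EL.
\end{equation}

Suppose now that $L\leq N-1$. We show in three steps that $(K,D,N)=(3,2,2)$.

First, since $\Phi(W^c)>0$, some realization has $r>0$, and so some possible $U$ has $\eta(U)>0$. By~\eqref{eq:eta}, its support has more than $D$ elements. Choose $W$ with $W^c$ inside this support, and take a realization under $W$ that contains $U$. There $r\geq E$. So~\eqref{eq:chain} forces $L=N-1$ and $b_T(U_n)=\eta(U_n)$ for all $n$ and all $E$-subsets $T\subset W$. As $E<D$, each $b_k(U_n)$ is constant over $k\in W$. These $N$ constants sum to $N-1$, so one of them is zero. The corresponding query space $U^\circ$ has $\eta(U^\circ)=0$. Its support is exactly $W^c$, because $\pi_{W^c}U^\circ=\pi_{W^c}U$.

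Second, every possible $U$ with $\eta(U)=0$ has support of size at most one. Otherwise, choose $W$ to contain one element $k$ of the support and to omit another, and take a realization under $W$ that contains $U$. There $r\geq1$. By~\eqref{eq:eta} and~\eqref{eq:sum}, the other $N-1$ query spaces all have $\eta=r$. If one of them had $b_k=0$, we could replace an element of its support in $W^c$ by $k$. This would give an $E$-subset $T$ with $b_T<r$, contrary to~\eqref{eq:eta}. So $b_k\geq1$ at all $N$ servers, which contradicts $L=N-1$. Applying this step to $U^\circ$ shows that $E=1$.

Third, \eqref{eq:chain} now gives $r\leq1$ in every realization, so $b_k(U)\leq1$ for every possible $U$ and every $k$. Choose $W$ to contain the support of $U^\circ$, and take a realization under $W$ that contains $U^\circ$. There $r=0$, so every $\eta(U_n)$ is zero, and every $U_n$ has dimension at most one. Recoverability requires $D(N-1)=DL\leq N$. Since $D\geq2$, this forces $D=N=2$ and $K=3$, which completes the proof.

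\section{An Illustrative Example}
Let $N=3$, $K=12$, $D=4$, and $q=3$. The schemes of~\cite{WHS22,WHS25} need at least five servers for this $D$. The scheme of~\cite{BU} uses at least $3^9/4>4900$ subpackets per message~\cite{H26}. Theorem~\ref{thm:1} gives $L^*=1$.

Here $a=2$ and $p=1-3^{-1/4}\approx0.240$. From the viewpoint of one server, each message independently enters the first combination with probability $p$, enters the second with probability $p$, or is left out. With probability $3(1-2p)^4\approx0.219$, the partition gives both rows to one random server. Otherwise it gives them to two different random servers.

Suppose that $W=\{1,2,3,4\}$ and that the user draws $Z_1=\{1\}$, $Z_2=\{2\}$, and $Z_3=\emptyset$. Suppose also that the rows of $H$ give $I_1=X_5+2X_9$ and $I_2=X_7+X_8+X_{12}$. Table~\ref{tab:1} shows one possible set of answers.

\begin{table}[h]
\centering
\caption{One set of answers for $N=3$, $K=12$, $D=4$, and $L=1$.}
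\label{tab:1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & Server 1 & Server 2 & Server 3\\
\hline
Row 1 & $I_1$ & $X_2+I_1$ & $2X_1+X_3+I_1$\\
\hline
Row 2 & $X_1+X_2+I_2$ & $I_2$ & $X_4+I_2$\\
\hline
\end{tabular}
\end{table}

After cancelling $I_1$ and $I_2$, the user holds $X_2$, $X_1+X_2$, $2X_1+X_3$, and $X_4$, and solves for the four demand messages. Averaged over the user's randomness, each of the six rows is zero with probability $1/27$. The expected download is $52/9$ messages, so the rate is $9/13$, which is the capacity in~\eqref{eq:C}.

The same construction achieves capacity with $L=1$ for every multiple $K>4$ of $4$. With two servers instead of three, Theorem~\ref{thm:2} shows that no scalar-linear protocol achieves capacity for any such $K>256$, and that no fixed $L$ works for all such $K$.

\end{document}
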